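# Invertible Leaky-ReLU Networks Represent All Piecewise Linear Homeomorphisms Only up to Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks compute every continuous piecewise linear (PL) function exactly. Do networks with invertible PL layers compute every invertible PL map? We answer this question with a complete criterion. A PL homeomorphism of $\mathbb R^d$ agrees on compact sets with leaky-ReLU networks of width $d$ if and only if one invariant vanishes along each of its faces of codimension five. The invariant takes values in the smooth mapping class group of the 4-sphere, and every value occurs. The answer is therefore positive for $d\le4$. By the recent construction of an exotic diffeomorphism of $S^4$, it is negative for every $d\ge5$, even if affine coupling, autoregressive and contractive residual layers are allowed. Width $d+1$ always suffices. The same criterion decides the classical question of which PL homeomorphisms become linearly isotopic to an affine map after subdivision.

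## 1 Introduction

Invertible neural networks (INNs) are compositions of layers that can each be inverted. Many common layers are PL, including leaky ReLUs, additive couplings with ReLU conditioners, and contractive ReLU residual blocks. A network made of them is a PL homeomorphism. For ordinary ReLU networks the class of computable functions is known: it consists of all continuous PL functions [3].

The theory of INNs has instead concentrated on approximating smooth targets [1, 2, 4, 5]. Its central tool is a theorem of Teshima et al. [1]: on a compact set, a diffeomorphism is *equal* to a composition of affine maps and single-coordinate transformations. They use a conjugation argument to reach maps whose Jacobians are close to the identity, and then split those maps one coordinate at a time. The PL counterpart of their theorem would determine what PL INNs can compute.

We apply this reduction to PL maps. It turns the problem into an old question of geometric topology: after subdividing the domain, can a PL homeomorphism be deformed to an affine map by moving the images of the vertices? This is possible in dimensions two and three [7, 10, 11]. To our knowledge, the question has remained open in higher dimensions.

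There are two obstacles. (1) The usual isotopies of PL maps move their creases, so short time steps do not have Jacobians close to the identity. We use conjugation to localize the problem at one point, where the map is a cone. (2) A cone can have arbitrarily complicated combinatorics. We replace it by a homeomorphism of a simple polytope and straighten that homeomorphism face by face.

**Our contributions.**

1. In every dimension $d$, we characterize the PL embeddings that invertible networks of width $d$ compute exactly. The same condition characterizes linear isotopy to an affine map.
2. We show that the minimum width for computing all PL homeomorphisms is $d$ for $d\le4$ and $d+1$ for $d\ge5$.
3. For $d\ge5$, we bound the Jacobian error from below, independently of depth, for a broad family of flow layers.

The first contribution uses only published results. The lower bounds in the other two also use the existence of an exotic diffeomorphism of $S^4$, which we take from the preprint [21].

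## 2 Preliminary and goal

A map on an open subset of $\mathbb R^d$ is *PL* if it is affine on the simplices of a locally finite triangulation. Smooth means $C^\infty$, and homogeneous means positively homogeneous of degree one. Following [1], we call $g$ *nearly-Id* if $\mathrm{Lip}(g-\mathrm{Id})<1$.

### 2.1 Piecewise linear invertible networks

**Definition 1.** Let $\mathrm{INN}_d$ be the group generated by the invertible affine maps of $\mathbb R^d$ and the leaky ReLUs
$$x\mapsto\big(x_1,\dots,x_{d-1},\ \max(x_d,0)+a\min(x_d,0)\big),\qquad a>0.$$

Its elements are the multilayer perceptrons of width $d$ with invertible weights and a positive slope for each neuron. Lemma 1 shows that it contains every single-coordinate PL homeomorphism with finitely many pieces.

### 2.2 Goal: exact representation and linear isotopy

Throughout, $U\subset\mathbb R^d$ is open and convex, and $f:U\to\mathbb R^d$ is injective and PL.

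**Definition 2.** The map $f$ is *representable* if, for every compact $K\subset U$, some element of $\mathrm{INN}_d$ equals $f$ on $K$. A *linear isotopy* of a compact polyhedron is a continuous path of embeddings, all affine on the simplices of one triangulation.

**Our goal** is to decide which maps $f$ are representable, and which are linearly isotopic to affine maps.

## 3 Main results

### 3.1 First main result: A criterion for exact representation

A map is *conewise linear* if it is linear on the cones of a finite complete fan. Let $\mathcal C_m$ be the group of orientation-preserving conewise linear homeomorphisms of $\mathbb R^m$. Let $\mathcal C_m^0$ be the subgroup generated by its nearly-Id elements. It contains $\mathrm{GL}^+_m$ and is normalized by $\mathrm{GL}_m$.

**Definition 3.** A conewise linear homeomorphism between $m$-dimensional vector spaces is *trivial* if it lies in $\mathcal C^0_m$ in suitable bases.

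Compositions and inverses of trivial maps are trivial. Put $\Theta=\pi_0\mathrm{Diff}^+(S^4)$, and write $\hat\varphi$ for the homogeneous extension of a diffeomorphism $\varphi$ of a sphere.

**Theorem 1 (Cones in dimension five).** *There is a surjective homomorphism $\theta:\mathcal C_5\to\Theta$ with kernel $\mathcal C_5^0$. For each $\varphi\in\mathrm{Diff}^+(S^4)$, it satisfies $\theta(g)=[\varphi]$ whenever $\mathrm{Lip}(g-\hat\varphi)$ is sufficiently small.*

The *tangent map* of $f$ at $x$ is $T_xf(z)=\lim_{t\downarrow0}(f(x+tz)-f(x))/t$. Fix a triangulation on whose simplices $f$ is affine. For $x$ in the relative interior of a simplex $\sigma$, the map $T_xf$ descends to the quotients by the directions of $\sigma$ and of $f(\sigma)$. We call the induced map the *normal part* $N_\sigma f$.

If $\sigma$ has codimension five, choose bases in which $N_\sigma f$ preserves orientation, and set $\theta_\sigma(f)=\theta(N_\sigma f)$. Its vanishing does not depend on the bases.

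**Theorem 2 (Criterion).** *The following are equivalent.*

1. *$f$ is representable.*
2. *On every compact polyhedron in $U$, $f$ is linearly isotopic to an affine map.*
3. *$\theta_\sigma(f)=0$ for every simplex $\sigma$ of codimension five.*

### 3.2 Second main result: Minimum width

A *regular layer* is a locally bi-Lipschitz homeomorphism of $\mathbb R^d$ whose tangent map exists and is trivial at every point.

**Theorem 3 (Minimum width).**

*(A) If $d\le4$, every $f$ is representable.*

*(B) Suppose $d\ge5$ and $\Theta\ne0$. There are $f\in\mathcal C_d$ and $c>0$ such that*
$$\operatorname*{ess\,sup}_{V}\|Df-Dg\|_{\rm op}\ge c$$
*for every neighborhood $V$ of $0$ and every finite composition $g$ of regular layers. Moreover, no multilayer perceptron with continuous PL activations and hidden widths at most $d$ agrees with $f$ near $0$.*

*(C) For every $d$, every $f$ and every compact $K\subset U$, some $g\in\mathrm{INN}_{d+1}$ satisfies $g(x,0)=(f(x),0)$ on $K$.*

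Kang, Park and Taniguchi [21] prove that $S^4$ has an orientation-preserving diffeomorphism that is not smoothly isotopic to the identity. This is the hypothesis $\Theta\neq0$. It had been announced by Gabai, Gay and Hartman [22]. By Theorem 2, the hypothesis is also necessary for (B).

**Application to existing architectures.** All $C^1$-diffeomorphisms are regular layers. So are the layers below, because the segment from each tangent map to the identity consists of homeomorphisms.

| Layer | Tangent map |
|---|---|
| Affine coupling with ReLU conditioners | increasing triangular |
| Increasing PL autoregressive layer | increasing triangular |
| Contractive ReLU residual block | nearly-Id |
| Strongly monotone PL map | strongly monotone |

## 4 Proof outline

### 4.1 Proof outline for Theorems 1 and 2

The reductions are
$$f\rightsquigarrow\text{tangent maps}\rightsquigarrow\text{nearly-Id}\rightsquigarrow\text{single-coordinate}\rightsquigarrow\text{leaky ReLU}.$$
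Appendix A proves all but the second, following the scheme of [1]. The second rests on two propositions. Write $g\sim g'$ if two homogeneous maps are joined by a nondegenerate path that is continuous in the Lipschitz norm (Appendix B gives the definition).

**Proposition 1.** *If $\varphi\in\mathrm{Diff}^+(S^4)$ and $\hat\varphi\sim\mathrm{Id}$, then $\varphi$ is smoothly isotopic to the identity.*

**Proposition 2.** *If $g\in\mathcal C_m$ and $T_zg$ is trivial for every $z\ne0$, then $g\sim\hat\varphi$ for some $\varphi\in\mathrm{Diff}^+(S^{m-1})$ that extends to a diffeomorphism of the disc $D^m$.*

Both proofs attach to a fan a smooth body with corners whose faces are star-shaped (Appendix C). For Proposition 1, a linear isotopy moves this body smoothly, and we straighten the resulting diffeomorphism along its faces. For Proposition 2, we identify the body with a polytope and induct on the dimension of the faces. We use the following known results.

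**Fact 1.**

(a) $\mathrm{Diff}^+(S^k)$ and $\mathrm{Diff}_c(\mathbb R^k)$ are connected for $k\le3$ [15, 16].

(b) $\mathrm{Diff}^+(D^m)$ is connected for $m\ne4,5$, and $\mathrm{Diff}_c(\mathbb R^5)$ is connected [15–18].

(c) Every element of $\mathrm{Diff}^+(S^4)$ extends over $D^5$. Equivalently, every element of $\mathrm{Diff}_c(\mathbb R^4)$ is pseudoisotopic to the identity with compact support [18, 24].

(d) An element of $\mathrm{Diff}_c(\operatorname{int}D^4)$ that is isotopic to the identity in $\mathrm{Diff}^+(D^4)$ is isotopic to it with compact support. This follows from $\mathrm{Diff}^+(S^3)\simeq\mathrm{SO}(4)$ [19].

**Fact 2** (Wiemeler [20, Corollary 5.2]). Let $X$ be a manifold with corners that is *nice*: each face of codimension $k$ lies in exactly $k$ facets. Suppose that all faces, including $X$, become standard discs when their corners are smoothed. Then every isomorphism from the face poset of $X$ to that of a simple polytope of the same dimension is induced by a diffeomorphism.

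By Fact 1(a,b), the map $\varphi$ in Proposition 2 is isotopic to the identity unless $m=5$. This is why only one codimension appears in Theorem 2.

### 4.2 Proof outline for Theorem 3

Parts (A) and (B) follow from the criterion and the chain rule for tangent maps. For (C), we start with $f\times\mathrm{Id}_{\mathbb R}$ and cancel its obstructions by homeomorphisms that fix $U\times\{0\}$.

## 5 Related work and discussions

### 5.1 Relation to previous analyses of invertible networks

Ishikawa et al. [2] extend [1] to Sobolev approximation of smooth targets. Duan et al. [4] and Hwang [5] show that leaky-ReLU networks of width $d$ approximate flow maps and diffeomorphisms uniformly. Lemma 1 is an exact PL version of their constructions. Koehler et al. [6] show that affine couplings cannot exactly implement certain entrywise nonlinearities. That limitation disappears once such layers are added, whereas Theorem 3(B) survives the addition of all smooth layers.

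### 5.2 Relation to linear isotopies and smoothing theory

Thom [8] asked about the topology of spaces of simplexwise linear homeomorphisms, and Kuiper [9] developed their connection with smoothing. The planar theory is due to Cairns [7], Bing and Starbird [10], and Bloch, Connelly and Henderson [12]. Starbird [11] constructed linear isotopies after subdivision in $\mathbb R^3$. Thus statement 2 of Theorem 2 was known for $d\le3$.

Attaching a diffeomorphism of a normal sphere to a simplex is Munkres's idea [13]. His obstruction asks whether that diffeomorphism extends over a disc. It vanishes in codimension five and first appears in codimension seven. Ours behaves differently: by Theorem 2, a fine conewise linear approximation of the cone over an exotic diffeomorphism of $S^6$ *is* representable.

## 6 Conclusion

Invertible networks of width $d$ compute exactly those PL embeddings whose normal parts in codimension five are trivial. One additional coordinate removes this restriction. Our proofs give no bound on depth. Bounding the depth by the number of affine pieces of the target remains open.

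# Appendices

## A From trivial tangent maps to networks

**Lemma 1.** *Let $g$ be a PL homeomorphism of $\mathbb R^d$ with finitely many pieces. If $g$ changes only one coordinate, or is nearly-Id, then $g\in\mathrm{INN}_d$.*

*Proof.* For the first case, we may assume $g(x,y)=(x,u(x,y))$ with $x\in\mathbb R^{d-1}$ and $u$ increasing in $y$. We induct on $d$.

*Shears.* Consider $y\mapsto y+c(x)$ with $c$ PL. For $d=1$ this is a translation. For $d\ge2$ and large $M$, the map $G(x)=(x_1,\dots,x_{d-2},c(x)+Mx_{d-1})$ lies in $\mathrm{INN}_{d-1}$ by induction. Conjugating $y\mapsto y+x_{d-1}$ by $G\times\mathrm{Id}$ gives $y\mapsto y+c(x)+Mx_{d-1}$. Hence all PL shears lie in $\mathrm{INN}_d$. So does the map $J_{b,a}$ that fixes $y\le b(x)$ and has slope $a>0$ in $y$ above $b(x)$, for any PL function $b$.

*Concave $u$.* Write $u=\min_{j\le n}L_j$, where $L_j=a_jy+c_j(x)$, the $c_j$ are PL, and $a_1>\dots>a_n>0$. The equation $\min_{i\le j}L_i=\min_{i>j}L_i$ has a unique solution $y=b_j(x)$, which is PL. We have $b_1\le\dots\le b_{n-1}$, and $u$ has slope $a_j$ between $b_{j-1}$ and $b_j$. Thus $g$ is obtained by applying $y\mapsto L_1$ and then $J_{u(x,b_j(x)),\,a_{j+1}/a_j}$ for $j=1,\dots,n-1$.

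*General $u$.* By [23], $u$ is a maximum of finitely many minima of its affine pieces. Let $\vee,\wedge$ denote the fiberwise maximum and minimum. Increasing bijections of a line satisfy
$$F\vee G=F\circ(F\wedge G)^{-1}\circ G.$$
If $F$ is a maximum of $n-1$ concave maps and $G$ is concave, then $F\wedge G$ is again a maximum of $n-1$ concave maps. Induction on $n$ finishes the first case.

For nearly-Id $g$, we use the splitting of [1]. Each $g^{(k)}=(g_1,\dots,g_k,x_{k+1},\dots,x_d)$ is nearly-Id, hence a homeomorphism. The map $g^{(k)}\circ(g^{(k-1)})^{-1}$ changes only coordinate $k$, and these maps compose to $g$. ∎

**Lemma 2.** *If all tangent maps of $f$ are trivial, then $f$ is representable.*

*Proof.* Near each point, $f$ agrees with its tangent map up to translations. By Lemma 1, $U$ is therefore covered by open sets on each of which $f$ agrees with an element of $\mathrm{INN}_d$. We may assume that $K$ is a convex polytope containing $0$.

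Triangulate a compact neighborhood of $K$ in $U$ finely. Let $\xi$ be the PL vector field equal to $-v$ at the vertices $v$ of simplices meeting $K$, and zero at all other vertices. For small $\delta$, the map $\mathrm{Id}+\delta\xi$ equals $(1-\delta)\mathrm{Id}$ on $K$. Moving one vertex at a time writes it as a product of nearly-Id maps $s_i$, each supported in a member of the cover.

If $f=g_i\in\mathrm{INN}_d$ on that member, then $fs_if^{-1}$, extended by the identity, equals $g_is_ig_i^{-1}\in\mathrm{INN}_d$. A high power $s$ of $\mathrm{Id}+\delta\xi$ sends $K$ into a neighborhood of $0$ on which $f=g_0\in\mathrm{INN}_d$. On $K$ we then have $f=(fs^{-1}f^{-1})\circ g_0\circ s$. ∎

## B Admissible maps and their properties

### B.1 Admissible maps

A *star body* is a set $B=\{\rho\le1\}\subset\mathbb R^m$, where $\rho$ is conewise linear and positive off $0$. For $h:B\to\mathbb R^m$, let $\hat h$ be the homogeneous extension of $h|_{\partial B}$. We use the norm $\sup|h|+\mathrm{Lip}(h)$, and call $h$ *approximable* if it is a limit of PL maps.

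A map that is smooth on the simplices of a triangulation is approximable: take its linear interpolants, or *secant maps*, on finer and finer edgewise subdivisions [14, §9]. The following operations are continuous and preserve approximability: right composition with a fixed PL map, left composition with a smooth map, and $h\mapsto\hat h$.

An approximable $h$ is *admissible* if $\det Dh$ and $\det D\hat h$ have positive essential infima and $\hat h$ has degree one. This is an open condition. Write $h\simeq h'$ if the two maps are joined by a path of admissible maps. For homogeneous maps, write $g\sim g'$ if they are joined by a path of homogeneous admissible maps. Then $h\simeq h'$ implies $\hat h\sim\hat h'$.

A proper PL map of $\mathbb R^m$ with positive Jacobians and degree one is a homeomorphism, since its local degrees are positive and sum to one on each fiber. If $h$ is PL and admissible, this applies to $\hat h$ and to the map $\tilde h$ that equals $h$ on $B$ and $\hat h$ elsewhere. In particular, $h$ is a homeomorphism onto a star body.

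By openness and compactness, an admissible path can be approximated by a piecewise straight path of PL maps, for which $\tilde h$ and $\hat h$ are uniformly bi-Lipschitz. Nearby maps on that path have nearly-Id quotients. Conversely, the segment from a nearly-Id map to the identity consists of homeomorphisms. Hence, for $g\in\mathcal C_m$,
$$g\sim\mathrm{Id}\iff g\in\mathcal C_m^0.\tag{1}$$

Let $\mathcal D_m$ be the group of orientation-preserving diffeomorphisms $\Psi$ of $\mathbb R^m$ that agree with a homogeneous map $\hat\Psi$ outside a compact set. Radial rescaling and uniqueness of collars identify its isotopy classes with $\pi_0\mathrm{Diff}^+(D^m)$. Put $\Psi_\delta(x)=\delta\Psi(x/\delta)$. For admissible $h$ and small $\delta$, the map $\Psi_\delta h$ is admissible. Its class $\Psi\cdot h$ depends only on the classes of $\Psi$ and $h$, and this defines a group action. We call $h$ *tame* if $h\simeq\Psi\cdot\mathrm{Id}_B$ for some $\Psi$.

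### B.2 Radial maps

Let $X$ be a compact nice $m$-manifold with corners, and let $R(x)=x$ be the radial vector field. An orientation-preserving immersion $\Phi:X\to\mathbb R^m$ is *radial* if $\Phi^*R$ points strictly outward along every facet and $\Phi/|\Phi|$ has degree one on $\partial X$. Counting degrees shows that $\Phi$ is then an embedding with star-shaped image.

**Lemma 3.** *Suppose that the inclusion of $X\subset\mathbb R^m$ is radial.*

*(a) Every radial $\Phi$ is joined through radial maps to $\Psi_\delta|_X$ for some $\Psi\in\mathcal D_m$ and all small $\delta$.*

*(b) Let $\Phi_s$ be a path of radial maps starting at the inclusion. If $\Phi_1=\hat\varphi$ near $\partial X$, then $\varphi$ is isotopic to the identity. If $\Phi_1=\mathrm{Id}$ near $\partial X$, then $\Phi_1$ is isotopic to the identity as a diffeomorphism of a smooth disc in $\operatorname{int}X$ containing its support.*

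*Proof.* Let the facets be defined by smooth inequalities $u_w\le1$. For large $M$, the hypersurface $Y=\{\sum_we^{M(u_w-1)}=1/2\}$ is close to $\partial X$. It is transverse to every field in a given compact family of outward fields. In particular, $Y$ and its images under the radial maps in question are smooth star-shaped spheres.

(a) Let $\rho_X,\rho_Y$ be the homogeneous functions equal to $1$ on $\partial X$ and on $Y$, respectively. For $0\le t<1$, choose a ray-preserving isotopy $S_t$ with $S_0=\mathrm{Id}$ and $S_t(x)=\rho_Y(x)^{-t}x$ outside $Y$. Then
$$S_t(\partial X)=\{\rho_X^{1-t}\rho_Y^t=1\}.$$
Both functions increase along $\Phi^*R$ in the thin shell between $Y$ and $\partial X$, so $\Phi S_t$ is radial.

By uniqueness of collars, an isotopy fixed on $Y$ makes $\Phi$ homogeneous near $Y$. Extending homogeneously outside $Y$ gives $\Psi\in\mathcal D_m$. For $t$ near $1$, the facets of $S_t(X)$ are $C^1$-close to $Y$, so this isotopy joins $\Phi S_t$ to $\Psi S_t$ through radial maps. Now return $t$ to $0$, and then decrease $\delta$.

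(b) The maps $\Phi_s/|\Phi_s|$ form a path of diffeomorphisms $Y\to S^{m-1}$, which gives the first claim. For the second, choose ray-preserving diffeomorphisms $Q_s$ that carry $\Phi_s(Y)$ to $Y$, depend continuously on $s$, and satisfy $Q_0=Q_1=\mathrm{Id}$. Then $Q_s\Phi_s$ is the required isotopy of the disc bounded by $Y$. ∎

**Lemma 4.**

*(a) Compositions and inverses of tame PL homeomorphisms between star bodies are tame.*

*(b) If $h:B\to X$ is a piecewise smooth admissible homeomorphism, with $X$ and $\Phi$ as in Lemma 3(a), then $\Phi h\simeq\Psi\cdot h$ for some $\Psi$.*

*(c) If a PL map $h$ fixes $\partial B$ pointwise and $h\simeq\mathrm{Id}$, then $h$ is a product of nearly-Id PL homeomorphisms supported in $B$.*

*Proof.* (a) If $h\simeq\Psi\cdot\mathrm{Id}$ and $h'\simeq\Psi'\cdot\mathrm{Id}$, then $h'h\simeq\Psi'\cdot h\simeq(\Psi'\Psi)\cdot\mathrm{Id}$. Also $\mathrm{Id}=hh^{-1}\simeq\Psi\cdot h^{-1}$.

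(b) Compose the path in Lemma 3(a) with $h$.

(c) Let $E(A)$ be the group generated by the nearly-Id PL maps supported in $A$. By subdividing segments, we may take generators with $\mathrm{Lip}(\,\cdot-\mathrm{Id})<1/10$. Hence conjugation by a PL map $q$ with $\mathrm{Lip}(q-\mathrm{Id})<1/10$ carries $E(A)$ onto $E(qA)$.

Choose admissible PL maps $h_0=\mathrm{Id},\dots,h_n=h$ such that $p_i=\tilde h_{i+1}\tilde h_i^{-1}$ and $q_i=\hat h_{i+1}\hat h_i^{-1}$ satisfy this bound. Then $q_i^{-1}p_i\in E(\hat h_iB)$, and
$$\hat h_{i+1}^{-1}\tilde h_{i+1}=\big[\hat h_i^{-1}(q_i^{-1}p_i)\hat h_i\big]\circ\hat h_i^{-1}\tilde h_i.$$
The bracket lies in $E(B)$, because $\hat h_i=q_{i-1}\cdots q_0$. Since $\hat h_n=\mathrm{Id}$, induction gives $\tilde h\in E(B)$. ∎

## C The smooth body of a fan

Let $\Sigma$ be a complete simplicial fan in $\mathbb R^m$, with a generator $w$ on each ray. We identify a cone $\sigma$ with its set of generators. Let $\lambda_w$ be the conewise linear function with $\lambda_w(v)=\delta_{vw}$, and let $\Lambda$ bound the Lipschitz constants of these functions.

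Let $u_w$ be the convolution of $\lambda_w$ with a smooth probability density supported in the ball of radius $r$. Homogeneity of $\lambda_w$ and its linearity on cones give
$$|u_w-\lambda_w|\le r\Lambda,\qquad|du_w(x)x-\lambda_w(x)|\le2r\Lambda,\qquad du_w(x)v=\delta_{vw}\ \text{ if }\lambda_v(x)>r\Lambda.\tag{2}$$
Define
$$\Omega=\{\lambda_w\le1\text{ for all }w\},\qquad X=\{u_w\le1\text{ for all }w\}.$$
Let $\Omega_\sigma$ and $X_\sigma$ be the subsets on which equality holds for all $w\in\sigma$.

Let $\pi_\sigma$ be the projection to $\mathbb R^m/\operatorname{span}\sigma$. The cones containing $\sigma$ project to a complete fan there. Bars denote the objects built from this quotient fan and the projected density.

**Lemma 5.**

*(a) If $r\Lambda<1/10$, then $X$ is a nice manifold with faces $X_\sigma$, and its inclusion is radial. The projection $\pi_\sigma$ maps $\Omega_\sigma$ homeomorphically onto $\bar\Omega$, and $X_\sigma$ diffeomorphically onto $\bar X$.*

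*(b) For small $r$, there is a piecewise smooth homeomorphism $a:\Omega\to X$ with $a\simeq\mathrm{Id}$, $a(\Omega_\sigma)=X_\sigma$, and $\pi_\sigma a=\bar a\pi_\sigma$ on $\Omega_\sigma$.*

*Proof.* (a) The generators with $u_w(x)=1$ lie in one cone. By (2), their differentials are independent and positive on $x$. Moreover, $u_w$ increases along rays wherever $u_w\ge1/2$. This proves the first sentence.

Where $\lambda_v\ge1/2$ for all $v\in\sigma$, translation by $\sum_{v\in\sigma}t_vv$ adds $t_v$ to $\lambda_v$ and $u_v$, and the other functions factor through $\pi_\sigma$. Each fiber therefore contains exactly one point with $u_v=1$ for all $v\in\sigma$, and this point depends smoothly on the fiber. It belongs to $X$ exactly when its projection belongs to $\bar X$. The argument for $\Omega_\sigma$ is the same.

(b) Take a smooth $\beta:\mathbb R\to[0,1]$ that is $0$ below $1/4$ and $1$ above $1/2$. For $s\in[0,1]$, put
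$$c_s(x)=x+s\sum_w\beta(\lambda_w(x))\,(u_w-\lambda_w)(x)\,w.$$
This map preserves each cone and is smooth on it. Its derivative is $I+sL+O(r)$, where
$$L=\sum_w\beta(\lambda_w)\,w\otimes d(u_w-\lambda_w).$$
The operator $L$ is bounded independently of $r$. Its image lies in the span of the $w$ with $\lambda_w(x)\ge1/4$, and it vanishes on that span by (2). Thus $L^2=0$ and $\det Dc_s=1+O(r)$.

The map $c_s$ is proper and leaves coordinates below $1/4$ unchanged. It is therefore a covering of each closed cone, and hence a diffeomorphism of it. We have
$$c_s^{-1}(\Omega)=\{(1-s)\lambda_w+su_w\le1\text{ for all }w\},$$
and the boundary of this set is transverse to rays by (2). So $c_s^{-1}|_\Omega$ is an admissible path. Take $a=c_1^{-1}$. The last assertion follows from $\pi_\sigma c_1=\bar c_1\pi_\sigma$ near $X_\sigma$. ∎

## D Proof of Proposition 1: From linear isotopies to smooth isotopies

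**Step 1: Fix a fine fan.** Approximate the given path by a piecewise straight path of maps that are linear on one simplicial fan. It starts at $\mathrm{Id}$ and ends in a convex admissible neighborhood of $\hat\varphi$. Subdivide the simplices spanned by the generators edgewise at scale $1/N$, obtaining a fan $\Sigma_N$. Let $\varphi_N$ be the conewise linear interpolant of $\hat\varphi$ on it.

For large $N$, we may append a segment ending at $\varphi_N$. We obtain a path $g_s$ from $\mathrm{Id}$ to $\varphi_N$ that is linear on $\Sigma_N$, and smooth in $s$ after reparametrization. Its bi-Lipschitz constants are independent of $N$. The fans $g_s\Sigma_N$ have $\Lambda=O(N)$, and $\varphi_N-\hat\varphi=O(N^{-2})$ on bounded sets.

We also need the following estimate. Suppose that $G$ is homogeneous, and smooth with invertible derivative near the ray of a generator $v$. If $x$ makes an angle $O(1/N)$ with $v$, then
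$$DG(x)^{-1}G(x)=x,\qquad DG(x)^{-1}G(v)=v+O(N^{-2}).\tag{3}$$
The first identity is Euler's. For the second, rescale $x$ to have length $|v|$, expand $G(v)$ about $x$, and use the first.

**Step 2: Move the body.** Put $\varepsilon=1/100$. Call smooth functions $(u_w)$ *adapted* to a fan if, on the shell $1/2\le\max_w\lambda_w\le2$,
$$|u_w-\lambda_w|<\varepsilon,\qquad|du_w(x)x-\lambda_w(x)|<\varepsilon,\qquad|du_w(x)v-\delta_{vw}|<\varepsilon\ \text{ if }\lambda_v(x)\ge\tfrac12.$$
These conditions are convex. They imply that $\{\max_wu_w=1\}$ bounds a body with radial inclusion. At each boundary point the differentials of the *active* functions, those equal to $1$, are independent.

Take $r=\varepsilon_0/N$ with $\varepsilon_0$ small. By (2), the mollified functions of $g_s\Sigma_N$ are adapted. They depend smoothly on $s$, as one sees by changing variables by $g_s$ in the convolution. Let $u_w$ and $X$ denote the functions and the body at $s=0$. Since $|du_w|=O(N)$, estimate (3) shows that the functions $u_w\circ\hat\varphi^{-1}$ are adapted to $\varphi_N\Sigma_N$ for large $N$.

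Appending a linear interpolation, we get a smooth family of adapted systems $u^s$ from $u$ to $u\circ\hat\varphi^{-1}$. Near each boundary point we can solve $\partial_su^s_w+du^s_w(Z_s)=0$ for all active $w$. A partition of unity combines these solutions into a compactly supported field $Z_s$. Its flow $\Phi_s$ carries the faces of $X$ to the faces of the moving body.

By Fact 1(c), choose $\Psi\in\mathcal D_5$ equal to $\hat\varphi$ outside a tiny ball. Then $\omega=\Psi^{-1}\Phi_1$ is a diffeomorphism of $X$ preserving every face.

**Step 3: Straighten the 3-skeleton.** Suppose that $\omega$ is the identity near the $(k-1)$-skeleton, where $k\le3$. The interior of a $k$-face is diffeomorphic to $\mathbb R^k$ by Lemma 5(a), and $\omega$ restricts to a compactly supported map of it. By Fact 1(a), this restriction is isotopic to the identity. Extend the isotopy using collar coordinates in $\mathbb R^k\times[0,\infty)^{5-k}$.

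Now $\omega$ fixes the face pointwise. Its derivative there is block triangular, and the normal block is diagonal and positive. The segment from $\omega$ to the identity is therefore a face-preserving isotopy near the face. Cutting off its velocity field makes $\omega$ the identity near the face. By induction, $\omega$ is isotopic through face-preserving maps to a map $\omega'$ that is the identity near the 3-skeleton.

**Step 4: Straighten the facets.** Fix a facet $F=X_v$, and identify it with $\pi_vF\subset\mathbb R^4$. Let $v_s$ be the moving generator, which ends at $v'=\hat\varphi(v)$. Identify the spaces $\mathbb R^5/\mathbb Rv_s$ with $\mathbb R^4$ continuously in $s$.

The maps $\pi_{v_s}\Phi_s|_F$ are radial. Indeed, $v_s$ is transverse to the moving facet, and the radial field of the quotient lifts to
$$x-\frac{du_v^s(x)x}{du_v^s(x)v_s}\,v_s.$$
Every other active differential is positive on this vector, by adaptedness. Orientation and degree are preserved by continuity.

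Next put $G_t=(1-t)\hat\varphi+tD\hat\varphi(v)$, so that $G_t(v)=v'$. By (3), the same calculation shows that $\pi_{v'}G_t|_F$ is radial for large $N$. We thus have a path of radial maps of $F$:
$$\pi_v\ \to\ \pi_{v'}\hat\varphi\,\omega\ \to\ \pi_{v'}\hat\varphi\,\omega'\ \to\ \pi_{v'}D\hat\varphi(v)\,\omega'\ \to\ \pi_v\omega'.$$
The last arrow uses the connectedness of $\mathrm{GL}_4^+$. By Lemma 3(b) and Fact 1(d), $\omega'|_F$ is isotopic to the identity with compact support in the interior of $F$. The argument of Step 3 now applies to the facets. It produces a map $\omega''$ that is the identity near $\partial X$.

**Step 5: Conclude.** The inclusion of $X$ is joined through radial maps to $\Phi_1=\Psi\omega$, and then to $\Psi\omega''$. The latter equals $\hat\varphi$ near $\partial X$. Lemma 3(b) completes the proof. ∎

## E Proof of Proposition 2: Smoothing a cone

A map of a polytope is *face-preserving* if it sends each face to itself. We regard each face as a star body by choosing an origin in its relative interior.

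**Lemma 6.** *Let $h$ be a face-preserving PL homeomorphism of a simple $m$-polytope $P$. If $h$ is tame on every proper face, then $\hat h\sim\hat\Psi$ for some $\Psi\in\mathcal D_m$.*

*Proof.* We allow two modifications of $h$:

- deformation along a path of face-preserving PL homeomorphisms that is continuous in the Lipschitz norm;
- replacement by a fine secant map of $Wh$, where $W$ is a face-preserving diffeomorphism of $P$.

Secant maps preserve faces by convexity. By Lemma 4(b), both modifications preserve tameness on faces and change the class of $h$ only by the action of $\mathcal D_m$. It therefore suffices to make $h$ the identity on $\partial P$.

Suppose that $h$ is the identity on the $(j-1)$-skeleton, where $1\le j<m$. Let $\tau$ be a $j$-face, and write $h|_\tau\simeq\Psi\cdot\mathrm{Id}$. We first arrange that $h|_\tau\simeq\mathrm{Id}$.

*If $j\ne4,5$,* this already holds by Fact 1(b).

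*If $j=5$,* then $\hat\Psi\sim\mathrm{Id}$, because $h$ fixes $\partial\tau$. By Proposition 1, the diffeomorphism of $S^4$ induced by $\hat\Psi$ is isotopic to the identity. Hence $\Psi$ is isotopic in $\mathcal D_5$ to a compactly supported map, and then to the identity by Fact 1(b).

*If $j=4$,* Fact 1(a) allows us to take $\Psi$ compactly supported in the interior of $\tau$. By Fact 1(c), there is a diffeomorphism $(A_1,A_2)$ of $\tau\times[0,\delta]$ that equals $\Psi^{-1}\times\mathrm{Id}$ near height $0$ and the identity near the rest of the boundary. Near the interior of $\tau$, the polytope has affine coordinates $(u,y)\in\tau\times[0,\infty)^{m-4}$. For small $\delta$, the formula
$$W(u,y)=\big(A_1(u,|y|),\ A_2(u,|y|)\,y/|y|\big)$$
extends by the identity to a face-preserving diffeomorphism of $P$. It equals $\Psi^{-1}$ on $\tau$ and fixes the other faces of dimension at most four. The second modification gives $h|_\tau\simeq\mathrm{Id}$.

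By Lemma 4(c), $(h|_\tau)^{-1}$ is now joined to the identity by a linear isotopy fixed on $\partial\tau$. Extend it by the identity on the faces not containing $\tau$. Extend it over the larger faces containing $\tau$ by coning, in order of dimension. Composing the resulting path with $h$ makes $h$ the identity on $\tau$, without changing it on other faces of dimension at most $j$. This completes the induction. ∎

*Proof of Proposition 2.* Choose a simplicial fan $\Sigma$ on which $g$ is linear and which is the normal fan of a simple polytope $P$. The barycentric subdivision of a sufficiently large central hyperplane arrangement will do. By Lemma 7 below, whose proof is independent, $N_\sigma g$ is trivial for every nonzero cone $\sigma$.

Apply Lemma 5 to $\Sigma$ and $g\Sigma$, obtaining $a:\Omega\to X$ and $a':g\Omega\to X'$. The faces of $X$ and $X'$ are diffeomorphic to star-shaped bodies, so they become standard discs after smoothing corners. Fact 2 gives diffeomorphisms $W:X\to P$ and $W':X'\to P$ respecting the labels $\sigma$. Let $e$ and $e'$ be fine secant maps of $Wa$ and $W'a'$. By convexity, they send each face into the corresponding face of $P$.

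Identify $\Omega_\sigma$ with $\bar\Omega$ by $\pi_\sigma$. Then $Wa|_{\Omega_\sigma}$ becomes
$$W\circ(\pi_\sigma|_{X_\sigma})^{-1}\circ\bar a.$$
With matching orientations, this is a radial map composed with $\bar a\simeq\mathrm{Id}$, so it is tame by Lemma 4(b). Hence $e$ is tame on every face, including $\Omega$ itself. It is a homeomorphism onto each corresponding face of $P$, because it is admissible and sends boundary to boundary. The same holds for $e'$.

In these coordinates, $g|_{\Omega_\sigma}$ is a restriction of $N_\sigma g$, which is tame for $\sigma\ne0$. By Lemma 4(a), $h=e'ge^{-1}$ satisfies the hypothesis of Lemma 6. So there are $\Psi,\Psi_1,\Psi_2\in\mathcal D_m$ with $\hat h\sim\hat\Psi$, $\hat e\sim\hat\Psi_1$ and $\hat e'\sim\hat\Psi_2$. Consequently,
$$\hat\Psi_2\,g\sim\hat e'g=\hat h\hat e\sim\hat\Psi\hat e\sim\hat\Psi\hat\Psi_1.$$
Thus $g\sim\hat\Psi_2^{-1}\hat\Psi\hat\Psi_1$. Rescaling along rays turns this map into $\hat\varphi$, where $\varphi$ extends over the disc. ∎

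## F Proofs of Theorems 1–3

**Lemma 7.** *If $x$ lies in the relative interior of a simplex or cone $\sigma$, then $T_xf$ is trivial if and only if $N_\sigma f$ is trivial.*

*Proof.* In suitable bases, $T_xf(u,y)=(u+c(y),N_\sigma f(y))$. Scaling $c$ to zero proves the "if" direction.

Conversely, join $T_xf$ to a linear map by a piecewise straight path $T_s$ on one fan. Refine the fan so that it has a cone $\gamma$ spanning the direction space of $\sigma$. The normal parts $N_\gamma T_s$ vary continuously once their target spaces are continuously identified. They join $N_\sigma f$ to a linear map, and (1) applies. ∎

*Proof of Theorem 1.* For $g\in\mathcal C_m$ and $z\neq0$, the normal part at $z$ has dimension less than $m$. Induction using Lemma 7, Proposition 2 and Fact 1(a) therefore gives
$$\mathcal C_m=\mathcal C_m^0\qquad(m\le4).\tag{4}$$
So every $g\in\mathcal C_5$ satisfies the hypothesis of Proposition 2, and $g\sim\hat\varphi$ for some $\varphi$. Put $\theta(g)=[\varphi]$.

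Left composition with $\hat\varphi$ preserves $\sim$, so Proposition 1 shows that $\theta$ is well defined. It is a homomorphism, since $gg'\sim\hat\varphi g'\sim\hat\varphi\hat\varphi'$. Its kernel is $\mathcal C^0_5$ by (1). Every conewise linear map sufficiently close to $\hat\varphi$ is joined to it by an admissible segment. Such maps exist, which proves surjectivity and the last assertion. ∎

*Proof of Theorem 2.* (1 ⇒ 2) Deform the slopes of the leaky ReLUs to $1$, one at a time, starting with the last layer. Throughout, the map is affine on one subdivision determined by the original network.

(2 ⇒ 3) A linear isotopy of a neighborhood of $x$ joins $T_xf$ to a linear map. Apply (1), Lemma 7 and Theorem 1.

(3 ⇒ 1) We show that $N_\sigma f$ is trivial by induction on the codimension $m$ of $\sigma$. For $m\le5$, this follows from (4) and the hypothesis. For $m\ge6$, the normal parts of $N_\sigma f$ along its nonzero cones are the maps $N_\tau f$ with $\tau\supsetneq\sigma$. These are trivial by induction. Lemma 7, Proposition 2 and Fact 1(b) then show that $N_\sigma f$ is trivial. Hence all tangent maps of $f$ are trivial, and Lemma 2 applies. ∎

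*Proof of Theorem 3.* (A) There are no simplices of codimension five.

(B) Choose $f_0\in\mathcal C_5$ with $\theta(f_0)\ne0$, and put $f=f_0\times\mathrm{Id}_{\mathbb R^{d-5}}$. By Lemma 7, $T_0f=f$ is not trivial. By the chain rule, $T_0g$ is trivial. Thus $T_0g\circ f^{-1}$ cannot be nearly-Id, and
$$\operatorname*{ess\,sup}_V\|Df-Dg\|_{\rm op}\ \ge\ \mathrm{Lip}(f-T_0g)\ \ge\ \frac1{\mathrm{Lip}(f^{-1})}.$$

Suppose that a perceptron of width at most $d$ agrees with $f$ near $0$. Its partial compositions are injective there. By invariance of domain, all widths equal $d$ and all intermediate images are open. Hence every weight matrix is invertible, and every activation is strictly monotone near the relevant value. The tangent map of the perceptron is then trivial, a contradiction.

(C) We first realize any $[\varphi]\in\Theta$ at a single point. By Fact 1(c), choose $\Psi\in\mathcal D_5$ with $\Psi(0)=0$ and $\hat\Psi=\hat\varphi$. The map $\Psi^{-1}\hat\varphi$ is compactly supported, bi-Lipschitz, and smooth off $0$. Using a cutoff, replace $\hat\varphi$ near $0$ by a close conewise linear map, and then take a fine secant map. This gives a compactly supported PL homeomorphism $H$ of $\mathbb R^5$ that fixes $0$ and is close to $\Psi^{-1}\hat\varphi$ in the Lipschitz norm. Its tangent maps off $0$ are close to invertible linear maps, so they are trivial, while $\theta(T_0H)=[\varphi]$.

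Take a convex polytope $C\subset U$ with $K\subset\operatorname{int}C$. Triangulate $C\times[-1,1]$ so that $f\times\mathrm{Id}$ is affine on the simplices and $C\times\{0\}$ is a subcomplex. Let $\sigma$ be an interior simplex of codimension five with nonzero obstruction. It does not lie in $C\times\{0\}$, since it would have codimension four there, and (4) would make it unobstructed.

Use coordinates $(u,y)\in\operatorname{aff}\sigma\times\mathbb R^5$. Let $r(u)$ be $\delta$ times the least barycentric coordinate of $u\in\sigma$. Choose $H$ as above with $\theta(T_0H)$ inverse to the obstruction, and define
$$k_\sigma(u,y)=\big(u,\ r(u)H(y/r(u))\big)$$
for $u$ in the relative interior of $\sigma$. Extend it by the identity. This is a PL homeomorphism that fixes $\sigma$, with normal part $T_0H$ along it. Off $\sigma$, it is locally either the identity or conjugate to $\mathrm{Id}\times H$ by the triangular map $(u,y)\mapsto(u,r(u)y)$. Its tangent maps off $\sigma$ are therefore trivial.

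For small $\delta$, the support of $k_\sigma$ lies in the open star of $\sigma$ together with $\partial\sigma$, and different supports meet only in the skeleton of codimension six. Hence
$$F=(f\times\mathrm{Id})\circ\prod_\sigma k_\sigma$$
satisfies $F(x,0)=(f(x),0)$. In the interior of $C\times[-1,1]$, its tangent maps are trivial off that skeleton. By Lemma 7 all its obstructions there vanish. Theorem 2, applied in dimension $d+1$ to the compact set $K\times\{0\}$, gives the required network. ∎
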